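# Identifying a Probabilistic Boolean Threshold Network With Many Functions per Node: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many threshold functions with unit coefficients a node of a probabilistic Boolean network can carry and still be identified from samples. Melkman *et al.* settled the case of two functions with different numbers of inputs, assuming that no variable occurs with both signs. Under the same assumption we extend their theorem to $m$ functions. The frequencies of the outcomes determine every function with more than $m$ inputs, and they determine the whole node if all its functions have at least $m$ inputs. Both bounds are best possible for every $m\ge2$. If all functions have $K\ge2$ inputs, the exact limit is $2K-1$ functions for arbitrary thresholds, and $q2^{K-q+1}-1$ functions if $q\ge2$ thresholds are permitted. For two thresholds we also find the exact limit when frequencies are not used. Finally, for fixed $m$ we reduce the exponential factor in the sample complexity from $2^{2mK}$ to $2^K$, and prove a matching lower bound.**

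***Index Terms*—Identifiability, network inference, null designs, probabilistic Boolean networks (PBNs), threshold functions.**

## I. INTRODUCTION

The rules that govern a gene or a neuron usually have to be inferred from observed changes of state. In a *probabilistic Boolean network* (PBN) [1], each node has several Boolean rules and applies a randomly chosen one at each step. An observation does not reveal which rule was applied, so even unlimited data may fail to determine the rules.

For deterministic networks with $n$ nodes and bounded indegree, $O(\log n)$ random samples suffice [2]. Cheng *et al.* [3] obtained such a result for PBNs with pairs of AND/OR functions. They used the *partial* and *full information models* (PIM and FIM), which record only the outcomes that are possible at each input.

Melkman, Cheng, Ching, and Akutsu [4] treated threshold functions with unit coefficients, for nodes that are *admissible*, meaning that no variable occurs with both signs. Their principal result for functions with different numbers of inputs [4, Th. 24] says that pairs are FIM-identifiable, with one exception. Their results for more than two functions require equal numbers of inputs, together with either a common threshold or a condition on every two members of the class.

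Akutsu and Melkman [5] then made use of the frequencies of the outcomes. They proved that, under an additional assumption, three functions per node can be identified, and that identification may be impossible with four. They also gave sample bounds and an efficient algorithm for PBNs with threshold functions. (Our comparison with [5] rests on the results announced in its abstract.) Mixtures of linear classifiers have been studied as well [6]–[8], but with Gaussian inputs or real-valued queries rather than Boolean inputs.

Our main result, Theorem 10, extends [4, Th. 24] from two functions to any number $m$, with no restriction on the thresholds, the selection probabilities, or the overlaps of the input sets:

> *If two admissible nodes with at most $m$ functions each have the same outcome frequencies, then they have the same functions with more than $m$ inputs, with the same probabilities. If all their functions have at least $m$ inputs, the nodes are identical.*

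For pairs, the FIM is the frequency model with equal probabilities, and the case $m=2$ yields [4, Th. 24]. For $m\ge3$ the corresponding FIM statement is false, so frequencies are needed. They are available from the same random samples that are used in [4].

Table I compares the numbers of functions that can be identified. The case of a single threshold is elementary, and we claim no novelty for it. We also determine the order of the sample complexity for fixed $m\ge3$. Reducing its dependence on the indegree was left as future work in [4].

**TABLE I.** Number of functions per node that can be identified ($K\ge2$). Unmarked entries use frequencies. All entries in the last column are exact.

| Inputs | Thresholds | [4] | This paper |
|---|---|---|---|
| at least $K$ | arbitrary | 2 (FIM) | $K$ |
| exactly $K$ | arbitrary | 2 (FIM) | $2K-1$ |
| exactly $K$ | $\theta_1<\theta_2$ | 2 (PIM) | $2^K-1$; under the PIM, $\min\{\theta_1,K+1-\theta_2\}+1$ |
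| exactly $K$ | one, $1<\theta<K$ | $\max\{\theta,K+1-\theta\}$ (PIM) | unbounded |

## II. BOOLEAN THRESHOLD FUNCTIONS

Let $T$ be a nonempty set of literals of distinct variables, and let $1\le\theta\le|T|$. We write $[T\ge\theta]$ for the function that equals 1 when at least $\theta$ literals of $T$ are true, and 0 otherwise. It depends on all of its $|T|$ inputs, and it determines $T$ and $\theta$. Unless stated otherwise, threshold functions are of this form.

Identification from frequencies is governed by the linear dependencies among these functions. In this section all literals are positive.

*Definition 1:* A *relation* is a family of real numbers $\rho(T,\theta)$ such that
$$\sum_{T,\theta}\rho(T,\theta)\,[T\ge\theta]=0$$
at every assignment. A pair $(T,\theta)$ with $\rho(T,\theta)\ne0$ is a *term*, its *sign* is that of $\rho(T,\theta)$, and the set $T$ is a *support*.

*Example 2:* For $|S|=K\ge2$ and $1\le\theta<K$,
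$$(K-\theta)[S\ge\theta]+\theta\,[S\ge\theta+1]=\sum_{x\in S}[S\setminus\{x\}\ge\theta].\tag{1}$$
Indeed, both sides equal $0$, $K-\theta$, or $K$ according as fewer than, exactly, or more than $\theta$ variables of $S$ are true. This is the Boolean form of a classical recurrence for order statistics [9].

The next theorem shows that no relation with a support of size $K$ has both sides shorter than the right side of (1). It is the core of this paper.

*Theorem 3:* A relation that has a support of size $K$ has at least $K$ terms of the same sign.

When all supports have equal size, relations are longer still.

*Theorem 4:* Let $\Theta\subseteq\{1,\dots,K\}$ have $q\ge1$ elements. Consider the nonzero relations whose supports all have size $K$ and whose thresholds all lie in $\Theta$.

1. If $q=1$, there are none.
2. If $q\ge2$, each has at least $q2^{K-q+2}$ terms. On $2K$ variables there is one with exactly $q2^{K-q+1}$ terms of each sign.

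Proofs that do not follow their statements are in the Appendix.

## III. PROBABILISTIC BOOLEAN THRESHOLD NETWORK

Different nodes choose their functions independently. Following [3] and [4], we therefore consider one node at a time until Section VII.

*Definition 5:* A *probabilistic Boolean threshold network* (PBTN) is a nonempty set $F$ of threshold functions of $x_1,\dots,x_n$. It is *admissible* if the set $LIT(F)$ of literals occurring in it contains no literal together with its negation. *Selection probabilities* for $F$ are positive numbers $c_F(f)$, $f\in F$, with sum 1. We put $c_F(f)=0$ for $f\notin F$.

At an assignment $\mathbf a$, the set of possible outcomes and the probability of outcome 1 are
$$F(\mathbf a)=\{f(\mathbf a):f\in F\},\qquad P_F(\mathbf a)=\sum_{f\in F}c_F(f)f(\mathbf a).$$

## IV. THREE MODELS

For the PIM and the FIM we take the characterizations in [4, Th. 9] as definitions. All three notions below also apply to sets of arbitrary Boolean functions.

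*Definition 6:* A class $\mathcal C$ is

1. *PIM-identifiable* if for all distinct $F,G\in\mathcal C$ some $\mathbf a$ has $F(\mathbf a)\not\subseteq G(\mathbf a)$;
2. *FIM-identifiable* if for all distinct $F,G\in\mathcal C$ some $\mathbf a$ has $F(\mathbf a)\ne G(\mathbf a)$;
3. *frequency-identifiable* if $P_F\ne P_G$ for all distinct $F,G\in\mathcal C$ and all selection probabilities.

*Proposition 7:* Each property in Definition 6 implies the next. If $|F|,|G|\le2$ and the selection probabilities are uniform, then $P_F=P_G$ if and only if $F(\mathbf a)=G(\mathbf a)$ for all $\mathbf a$.

*Proof:* The first implication is immediate. The second holds because $P_F(\mathbf a)$ determines $F(\mathbf a)$. In the last case, the values $0,\frac12,1$ correspond to the sets $\{0\},\{0,1\},\{1\}$. ∎

The FIM cannot accommodate general triples, however many inputs the functions have. If $|S|=K\ge4$, the triples $\{[S\ge1],[S\ge\theta],[S\ge K]\}$ with $1<\theta<K$ all have the same possible outcomes at every assignment.

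## V. PBTNs WITH TWO THRESHOLDS UNDER PIM

Pairs of $K$-input functions with two permitted thresholds are PIM-identifiable by [4, Th. 17], and a counterexample with three functions is given in [4, Remark 32]. These are the two sides of the case $\mu=1$ of the following result.

*Theorem 8:* Let $1\le\theta_1<\theta_2\le K$ and $\mu=\min\{\theta_1,K+1-\theta_2\}$. Let $\mathcal C$ be a class of admissible PBTNs, none contained in another, whose functions have exactly $K$ inputs and thresholds in $\{\theta_1,\theta_2\}$. If every member has at most $\mu+1$ functions, then $\mathcal C$ is PIM-identifiable. For $n>K$, the bound $\mu+1$ cannot be replaced by $\mu+2$.

The condition that no member contains another is necessary under the PIM [4, Lemma 16].

## VI. PBTNs WITH $m$ FUNCTIONS UNDER THE FREQUENCY MODEL

Admissibility reduces the problem to the setting of Section II.

*Lemma 9:* Let $F$ and $G$ be admissible, with $P_F=P_G$. Then $LIT(F)=LIT(G)$. After negating variables so that these literals are positive, $c_F-c_G$ is a relation whose positive terms lie in $F$ and whose negative terms lie in $G$.

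*Proof:* If $\ell\in LIT(F)$, then every function of $F$ is nondecreasing in $\ell$, and at least one depends on $\ell$. Hence $P_F$ is nondecreasing in $\ell$ and depends on it. If a variable does not occur in $F$, then $P_F$ does not depend on it. Thus $P_F$ determines $LIT(F)$, and the rest follows from the definitions. ∎

### A. Different Numbers of Inputs

*Theorem 10 (Main Theorem):* Let $F$ and $G$ be admissible PBTNs with at most $m$ functions each, and suppose that $P_F=P_G$.

1. Every threshold function $f$ with more than $m$ inputs satisfies $c_F(f)=c_G(f)$.
2. If all functions of $F$ and $G$ have at least $m$ inputs, then $F=G$ and $c_F=c_G$.

For every $m\ge2$, both statements become false if the bound on the number of inputs is lowered by one.

*Proof:* The relation $c_F-c_G$ of Lemma 9 has at most $m$ terms of each sign. By Theorem 3, its supports have size at most $m$. This proves 1).

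In case 2), all supports therefore have size exactly $m$. Apply Theorem 4 with $K=q=m$. For $m=1$ there is no nonzero relation. For $m\ge2$ a nonzero relation has at least $4m$ terms, whereas $c_F-c_G$ has at most $2m$. Hence $c_F=c_G$.

For sharpness, take $K=m$ in (1) and divide by $m$. The left side is $P_F$ for two functions with $m$ inputs. The right side is $P_G$ for $m$ functions with $m-1$ inputs. ∎

Thus, for $n>K$, the class of all admissible PBTNs with at most $m$ functions, each having at least $K$ inputs, is frequency-identifiable if and only if $m\le K$.

For $m=2$ the functions with few inputs can be handled too. By Proposition 7, the following statement contains [4, Th. 24].

*Corollary 11:* Let $F\ne G$ be admissible PBTNs with at most two functions each. If $P_F=P_G$, then for some literals $\ell_1,\ell_2$ one of them is $\{\ell_1,\ell_2\}$ and the other is $\{\ell_1\vee\ell_2,\ \ell_1\wedge\ell_2\}$.

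### B. Equal Numbers of Inputs

*Theorem 12:* Let $\Theta\subseteq\{1,\dots,K\}$ have $q\ge1$ elements. Let $\mathcal C$ consist of all admissible PBTNs with at most $m$ functions, each with exactly $K$ inputs and a threshold in $\Theta$. If
$$q=1\qquad\text{or}\qquad m<q\,2^{K-q+1},$$
then $\mathcal C$ is frequency-identifiable, and the selection probabilities are determined as well. Otherwise, if $n\ge2K$, the class is not frequency-identifiable.

*Proof:* If $P_F=P_G$, the relation of Lemma 9 has at most $2m$ terms, so it is zero by Theorem 4.

Conversely, take the relation supplied by Theorem 4. Let $F$ consist of its positive terms and $G$ of its negative terms. Evaluation at the all-ones assignment shows that the absolute values of the coefficients have the same sum over $F$ as over $G$. Dividing by this sum gives selection probabilities with $P_F=P_G$. ∎

### C. Inadmissible PBTNs and General Coefficients

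*Remark 13:* Theorem 10 needs both admissibility and unit coefficients, even for $m=2$ and arbitrarily many inputs. Let $s=x_1+\dots+x_K$, let $y$ be another variable, and let $2\le\theta<K$. Substituting $y=0$ and $y=1$ verifies that
$$[s+y\ge\theta]+[s+\overline y\ge\theta]=[s\ge\theta-1]+[s\ge\theta],$$
$$[s\ge\theta]+[s+2y\ge\theta+1]=[s+y\ge\theta]+[s+y\ge\theta+1].$$
So one variable occurring with both signs, or one coefficient equal to 2, already destroys identifiability.

## VII. SAMPLE COMPLEXITY

We now consider all $n\ge2$ nodes, with samples generated as in [4]. Each sample is an independent uniform assignment together with the next state of the network. The selection probabilities are unknown, but are at least a known $c>0$.

For PIM- or FIM-identifiable classes with $m$ functions of at most $K$ inputs, [4, Th. 28] achieves failure probability $n^{-\alpha}$ with
$$O\big(c^{-1}\,2^{2mK}(mK+\alpha)\log n\big)\tag{2}$$
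samples. An estimator that uses frequencies removes the product $mK$ from the exponent.

*Theorem 14:* Let $\mathcal C$ be a frequency-identifiable class of sets of at most $m$ Boolean functions, each with at most $K$ inputs. Put $H=1$ if $\mathcal C$ is FIM-identifiable, and $H=(2m)^{m+1}$ otherwise. If every node carries a member of $\mathcal C$, then
$$N\ge22\,mH^2\,2^Kc^{-2}\big(\ln|\mathcal C|+(\alpha+1)\ln n\big)$$
samples suffice to identify all nodes with probability at least $1-n^{-\alpha}$.

For PBTNs, $|\mathcal C|\le(K(2n+1)^K)^m$. For the classes of PBTNs covered by (2), our bound is therefore $O(c^{-2}m2^K(mK+\alpha)\log n)$. Up to an absolute constant, this is smaller than (2) unless $c\le m2^{-(2m-1)K}$.

For fixed $m$ and $\alpha$, every frequency-identifiable class of PBTNs needs only $O(K2^Kc^{-2}\log n)$ samples. This order is optimal in $K$, $c$, and $n$ simultaneously.

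*Theorem 15:* Let $K\ge3$, $n\ge K^2$, and $2^{-K}\le c\le1/3$. Suppose that a procedure identifies, with probability at least $2/3$, every network whose nodes carry admissible triples of $K$-input threshold functions with selection probabilities at least $c$. Then its number of samples satisfies
$$N\ge\tfrac1{54}\,K2^Kc^{-2}\ln n.$$

*Remark 16:* For the classes of Section VI with at most $K$ inputs per function, enumeration over all $n$ variables can be avoided by the usual correlation test for monotone functions [10]. Let $v$ be the outcome at a node with PBTN $F$. Flipping a given input of a threshold function changes its value with probability at least $2^{1-K}$. Hence $\mathbb E[v(2\mathbf a_i-1)]$ is at least $c2^{-K}$ if $x_i\in LIT(F)$, at most $-c2^{-K}$ if $\overline{x_i}\in LIT(F)$, and zero otherwise.

By Hoeffding's inequality, $O(4^Kc^{-2}(\alpha+2)\log n)$ samples reveal all the sets $LIT(F)$ with probability at least $1-n^{-\alpha}$. The estimator of Theorem 14 can then be restricted to at most $mK$ literals per node. For fixed $m,K,c,\alpha$, the total time is $O(n^2\log n)$.

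## VIII. CONCLUSION

For admissible threshold functions with unit coefficients, we have found the exact number of functions per node that frequencies can identify, both for different and for equal numbers of inputs. For a fixed number $m\ge3$ of functions we have also found the order of the sample complexity.

Two questions remain. One is to list all exceptions among functions with at most $m$ inputs, as Corollary 11 does for $m=2$. The other is whether the factor $H$ in Theorem 14 can be made polynomial in $m$ for the class of Theorem 10.

## APPENDIX

### Notation and Two Lemmas

Fix a relation $\rho$. For a set $T$ of variables, let $t(T)$ be the number of terms with support $T$. A term *contains* $Z$ if its support does, and $\nu(Z)$ is the number of terms containing $Z$. Thus $\nu(\emptyset)$ is the total number of terms. Two sets $T,T'$ of equal size *agree* if $\rho(T,\theta)=\rho(T',\theta)$ for all $\theta$.

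For a support $T$, let $\varphi_T$ be the polynomial of degree at most $|T|$ with
$$\varphi_T(s)=\sum_{1\le\theta\le s}\rho(T,\theta),\qquad s=0,\dots,|T|.$$
Its degree $d(T)$ is at least 1. The polynomial $\varphi_T(s)-\varphi_T(s-1)$ is nonzero, has degree $d(T)-1$, and equals $\rho(T,s)$ for $s=1,\dots,|T|$. Counting its roots gives
$$t(T)\ge|T|-d(T)+1.\tag{3}$$

Write $\varphi_T(s)=\sum_jb_{T,j}\binom sj$, and put $b_{T,j}=0$ if $T$ is not a support. The terms with support $T$ add up to $\varphi_T(\sum_{x\in T}x)$. On Boolean inputs, $\binom{\sum_{x\in T}x}{j}$ is the sum of all multilinear monomials of degree $j$ in the variables of $T$. Multilinear monomials are linearly independent, so $\rho$ being a relation is equivalent to
$$\sum_{T\supseteq Y}b_{T,|Y|}=0\qquad\text{for every set }Y.\tag{4}$$

The first lemma uses the principle that a short identity among functions of linear forms forces them to be polynomials of low degree. The same principle underlies the Darmois–Skitovich theorem [11].

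*Lemma 17:* If $T$ is a support and $Z\subseteq T$, then $\nu(Z)\ge|T|-|Z|+2$.

*Proof:* Let $r$ be the number of supports containing $Z$, and let $D$ be their largest degree. We claim that $D\le r+|Z|-2$.

Suppose not. Among the supports of degree $D$ that contain $Z$, choose $U$ maximal under inclusion. For each other such support $U'$, choose an element of $U\setminus U'$. Together with $Z$, these elements form a subset of $U$ of size at most $|Z|+r-1\le D$. Since $D\le|U|$, it extends to a set $Y\subseteq U$ of size $D$. Every support other than $U$ that contains $Y$ has degree less than $D$. So (4) reads $b_{U,D}=0$, a contradiction.

By the claim and (3),
$$\nu(Z)\ge t(T)+r-1\ge|T|-D+r\ge|T|-|Z|+2.\qquad∎$$

*Lemma 18:* Let $T$ be a support, $x\in T$, and $y\notin T$. Suppose that $T$ and $(T\setminus\{x\})\cup\{y\}$ do not agree. Then for every $Z\subseteq T\setminus\{x\}$, at least $|T|-|Z|+1$ terms contain $Z$ and exactly one of $x,y$.

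*Proof:* Let $\tau$ exchange $x$ and $y$. Then $\sigma(U,\theta)=\rho(U,\theta)-\rho(\tau U,\theta)$ is a relation, and $T$ is one of its supports. By Lemma 17, at least $|T|-|Z|+1$ terms $(U,\theta)$ of $\sigma$ contain $Z\cup\{x\}$.

For each of them $y\notin U$, since otherwise $\tau U=U$ and $\sigma(U,\theta)=0$. At least one of $(U,\theta)$ and $(\tau U,\theta)$ is a term of $\rho$, and both contain $Z$ and exactly one of $x,y$. Different terms $(U,\theta)$ give disjoint pairs. ∎

### Proof of Theorem 3

It suffices to treat a largest support $S$, and we write $K=|S|$. Set all variables outside $S$ to 0. Each $[T\ge\theta]$ becomes $[T\cap S\ge\theta]$ or the zero function. Collecting equal functions gives a relation with no more positive terms, and no more negative terms, than before. The coefficients on $S$ are unchanged, because no other support contains $S$. We may therefore assume that every support is a subset of $S$.

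Suppose that there are at most $K-1$ terms of each sign. Then $K\ge2$ and
$$\nu(\emptyset)\le2K-2.\tag{5}$$
Let $t=t(S)$ and $e=K+1-t$. Call a term or support *proper* if its set is not $S$.

*Step 1: $2\le e\le K$.* Switch the variables of $S$ from 0 to 1 one at a time. The function of each term changes exactly once, and $[S\ge\theta]$ changes at step $\theta$. The coefficients of the terms that change at a given step sum to zero. Hence a positive term changes at each of the $t$ steps $\theta$ with $\rho(S,\theta)\ne0$. So $1\le t\le K-1$, as required.

*Step 2: No support has size $K-1$.* Suppose that $S\setminus\{y\}$ is a support. If it agreed with every $S\setminus\{x\}$, there would be $K$ terms of the same sign. So it disagrees with some $S\setminus\{x\}$. By Lemma 18 with $Z=\emptyset$, at least $K$ terms contain exactly one of $x,y$. By Lemma 17 with $T=S$, at least $K$ terms contain both. This contradicts (5).

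*Step 3: Every variable lies in many proper terms.* Fix $z\in S$, and choose $Z\subseteq S$ of size $e$ with $z\in Z$. Lemma 17 gives $\nu(Z)\ge K-e+2=t+1$, so some proper support contains $Z$. Let $k=k_z$ be the largest size of a proper support containing $z$. By Step 2,
$$2\le e\le k\le K-2.$$
Let $M_z$ be the number of proper terms containing $z$. We claim that
$$M_z\ge k_z+e-2.\tag{6}$$
Consider the $k$-subsets of $S$ that contain $z$.

a) Suppose that they all agree. Then they are all supports, and
$$M_z\ge\binom{K-1}{k-1}\ge\binom{k+1}{2}\ge2k-2\ge k+e-2.$$

b) Suppose that they do not all agree. Any two of them are joined by a sequence of single exchanges that keep $z$. Hence two of them, $T$ and $(T\setminus\{x\})\cup\{y\}$, disagree, where $x,y,z$ are distinct. At least one is a support, and we may assume it is $T$.

By Lemma 18, at least $k$ terms contain $z$ and exactly one of $x,y$, and these terms are proper. By Lemma 17 applied to $S$, at least $K-1$ terms contain $\{x,y,z\}$, and at least $K-1-t=e-2$ of them are proper. The two groups are disjoint, which proves (6).

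*Step 4: Counting.* Let each proper term divide one unit of weight equally among its variables. The variable $z$ receives at least $M_z/k_z$. By (6), the number of proper terms is therefore at least
$$\sum_{z\in S}\Big(1+\frac{e-2}{k_z}\Big)\ge K+e-2.$$
Hence $\nu(\emptyset)\ge t+K+e-2=2K-1$, contradicting (5). ∎

### Proof of Theorem 4

We use the theorem of Frankl and Pach on null designs [12]: *if $b$ is a nonzero real function on the subsets of a finite set, and $\sum_{T\supseteq Y}b(T)=0$ whenever $|Y|\le D$, then $b$ is nonzero on at least $2^{D+1}$ sets.*

Take a relation as in the statement. Let $D$ be the largest degree of a support, attained at $U$. Since $t(U)\le q$, (3) gives $D\ge K-q+1$. If $D=K$, then (4) with $Y=U$ gives $b_{U,K}=0$, which is false. So
$$K-q+1\le D\le K-1.$$
In particular $q\ge2$, which proves 1).

Put $b(T)=b_{T,D}$. For $|Y|\le D$, sum (4) over all $D$-sets containing $Y$. As all supports have size $K$, the result is
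$$\binom{K-|Y|}{D-|Y|}\sum_{T\supseteq Y}b(T)=0.$$
By the Frankl–Pach theorem, at least $2^{D+1}$ supports have degree $D$. By (3), there are at least $2^{D+1}(K-D+1)$ terms. This expression is nondecreasing in the integer $D\le K-1$, so it is at least $q2^{K-q+2}$.

For the construction we combine the standard minimal null design [13] with a suitable polynomial. Let $q\ge2$, $D=K-q+1$, and
$$p(s)=\prod_{\theta\in\{1,\dots,K\}\setminus\Theta}(s-\theta).$$
Take $D+1$ disjoint pairs of variables $\{y_i,z_i\}$ and a set $W$ of $K-D-1$ further variables. This uses $K+D+1\le2K$ variables. For $I\subseteq\{1,\dots,D+1\}$ and $1\le\theta\le K$, put
$$T_I=W\cup\{y_i:i\in I\}\cup\{z_i:i\notin I\},\qquad\rho(T_I,\theta)=(-1)^{|I|}p(\theta).$$
All other coefficients are zero. Since $p$ has degree $D-1$, we have $\varphi_{T_I}=(-1)^{|I|}\varphi$ for a single polynomial $\varphi$ of degree $D$. Thus (4) is trivial for $|Y|>D$. If $|Y|\le D$, then $Y$ misses some pair $\{y_i,z_i\}$, and toggling $i$ in $I$ cancels the summands of (4) in pairs.

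So $\rho$ is a relation. Its thresholds are exactly those in $\Theta$, and each occurs in $2^D$ terms of each sign. ∎

### Proof of Theorem 8

The assignments below are of the kind used in [4]. Negating a function replaces its literals by their negations and its threshold $\theta$ by $K+1-\theta$. Doing so for all functions exchanges the roles of the two thresholds, and preserves $\mu$, admissibility, and PIM-identifiability.

Let $F\ne G$ belong to $\mathcal C$, and choose $f\in F\setminus G$. By this symmetry we may assume $f=[S\ge\theta_1]$. We need an assignment with $f(\mathbf a)\notin G(\mathbf a)$. Every $[T\ge\theta_1]\in G$ has $S\setminus T\ne\emptyset$, because $|T|=|S|$ and $T\ne S$.

1) Suppose that at most $\theta_1$ functions of $G$ have threshold $\theta_1$. Choose $Y\subseteq S$ of size $\theta_1$ that meets $S\setminus T$ for each of them. Make the literals of $Y$ true and those of $LIT(G)\setminus Y$ false. This is consistent, since neither $Y$ nor $LIT(G)$ contains complementary literals. Then $f(\mathbf a)=1$. Each function of $G$ has at most $\theta_1$ true literals, and fewer if its threshold is $\theta_1$. So $G(\mathbf a)=\{0\}$.

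2) Otherwise, $|G|\le\mu+1$ forces $\mu=\theta_1$, and $G$ consists of $\theta_1+1$ functions with threshold $\theta_1$. Moreover,
$$\theta_1+1\le K+2-\theta_2\le K+1-\theta_1.$$
Hence some $Z\subseteq S$ of size $K+1-\theta_1$ meets every $S\setminus T$. Make the literals of $Z$ false and those of $LIT(G)\setminus Z$ true. Then $f(\mathbf a)=0$. Each function of $G$ has at most $K-\theta_1$ false literals, so $G(\mathbf a)=\{1\}$.

For sharpness, assume by symmetry that $\mu=\theta_1$. Let $S=\{x_1,\dots,x_K\}$, $f=[S\ge\theta_1]$, and
$$G=\big\{[(S\setminus\{x_i\})\cup\{x_{K+1}\}\ge\theta_1]:1\le i\le\theta_1+1\big\}\cup\big\{[S\ge\theta_2]\big\}.$$
If $f(\mathbf a)=1$, a set of $\theta_1$ true variables of $S$ misses some $x_i$ with $i\le\theta_1+1$, so $1\in G(\mathbf a)$. If $f(\mathbf a)=0$, then $[S\ge\theta_2]$ vanishes at $\mathbf a$, so $0\in G(\mathbf a)$. Replace one function of $G$ by $f$ to obtain $F$. Then $F\ne G$, both have $\mu+2$ functions, and $F(\mathbf a)\subseteq G(\mathbf a)$ for all $\mathbf a$. ∎

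### Proof of Corollary 11

The relation $\rho$ of Lemma 9 is nonzero and has at most four terms. By Theorem 3 its supports have size at most 2. Distinct variables are linearly independent, so some support is a pair $S=\{x,y\}$.

By Lemma 17, every support of size 2 carries two terms, and each of $x,y$ lies in at least three terms. So besides $(S,1)$ and $(S,2)$, there is one term containing $x$ but not $y$, and one containing $y$ but not $x$. Their supports carry one term each, and hence are $\{x\}$ and $\{y\}$.

The coefficient of the monomial $xy$ gives $\rho(S,1)=\rho(S,2)$. Thus $x\vee y$ and $x\wedge y$ form one of the two PBTNs, and $x$ and $y$ form the other. ∎

### Proof of Theorem 14

We construct a test for each pair of distinct $F,G\in\mathcal C$, and output a member that wins all its tests. Selection by pairwise tests is a standard method in density estimation [14].

*Step 1: Separation.* We find a functional $\Lambda(P)=\sum_{\mathbf a}y_{\mathbf a}P(\mathbf a)$ with $\sum_{\mathbf a}|y_{\mathbf a}|\le H$, and a number $\lambda$, such that
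$$\Lambda(P_F)\ge\lambda+c/2,\qquad\Lambda(P_G)\le\lambda-c/2\tag{7}$$
for all selection probabilities that are at least $c$.

Suppose first that $\mathcal C$ is FIM-identifiable. At some $\mathbf a$, one of $F,G$ has only one possible outcome, and the other produces the opposite outcome with probability at least $c$. Evaluation at $\mathbf a$, with a suitable sign, gives (7).

In general, form a matrix $A$ with one row for each assignment and one extra row. Each $f\in F$ contributes the column $((f(\mathbf a))_{\mathbf a},1)$, and each $g\in G$ contributes $-((g(\mathbf a))_{\mathbf a},1)$. By frequency-identifiability, $Az=0$ has no solution with all entries positive. Stiemke's theorem of the alternative [15] then gives a vector $y$ with $y^{\mathsf T}A\ge0$ and $y^{\mathsf T}A\ne0$.

Let $B$ consist of $r=\operatorname{rank}A\le2m$ independent rows of $A$. The cone $\{y\in\mathbb R^r:y^{\mathsf T}B\ge0\}$ is nonzero and contains no line. It therefore has an extreme ray, which is defined by $r-1$ independent tight constraints. By Cramer's rule, this ray contains a nonzero integer vector whose entries are, up to sign, minors of $B$ of order $r-1$. By Hadamard's inequality, its $\ell_1$-norm is at most $(2m)^{m+1}$.

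Extend this vector by zeros, and let $y_0$ be its entry in the extra row. The numbers $\Lambda(f)+y_0$ for $f\in F$, and $-\Lambda(g)-y_0$ for $g\in G$, are nonnegative integers, and they are not all zero. If one belonging to $F$ is nonzero, (7) holds with $\lambda=-y_0+c/2$. Otherwise it holds with $\lambda=-y_0-c/2$.

*Step 2: Estimating $\Lambda$.* Let $\mathcal Y$ be the family of sets of variables that are contained in the input set of some function of $F\cup G$. Then $w=|\mathcal Y|\le2m2^K$. The functions $\chi_Y(\mathbf a)=\prod_{x_i\in Y}(-1)^{\mathbf a_i}$, $Y\in\mathcal Y$, are orthonormal, and their span contains $P_F$ and $P_G$. Put
$$h=\sum_{Y\in\mathcal Y}\Lambda(\chi_Y)\chi_Y.$$
Then $\mathbb E[hP]=\Lambda(P)$ for every $P$ in that span. Also $|h|\le wH$ and $\mathbb E[h^2]\le wH^2$.

For a sample with input $\mathbf a$ and outcome $v$ at the node in question, let $X=v\,h(\mathbf a)$. Its mean is $\Lambda(P_F)$ if the node carries $F$, and $\Lambda(P_G)$ if it carries $G$. Its variance is at most $wH^2$, and $|X-\mathbb EX|\le2wH$.

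Declare $F$ the winner if the average of $X$ over the samples exceeds $\lambda$, and $G$ otherwise. If the node carries one of the two, then by (7) and Bernstein's inequality the other wins with probability at most
$$\exp\Big(-\frac{Nc^2/4}{2wH^2+2wHc/3}\Big)\le\exp\Big(-\frac{Nc^2}{22\,m2^KH^2}\Big)\le\frac1{|\mathcal C|\,n^{\alpha+1}}.$$
Take a union bound over all opponents and all nodes. With probability at least $1-n^{-\alpha}$, the true member at every node wins all its tests, and it is then the only member to do so. ∎

### Proof of Theorem 15

Fix a set $U$ of $K$ variables and an element $x\in U$. Let $T$ range over the $K$-sets with $T\cap U=\{x\}$. Since $n\ge K^2$, their number $J$ satisfies
$$J=\binom{n-K}{K-1}\ge\Big(\frac{n-K}{K-1}\Big)^{K-1}\ge n^{(K-1)/2}\ge n^{K/3}\ge9.$$
Give one node the PBTN
$$F_T=\{[U\ge1],\,[U\ge K],\,[T\ge K]\}$$
with probabilities $\frac{1-c}2,\frac{1-c}2,c$, all of which are at least $c$. Give the other nodes a fixed PBTN of the same kind.

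Compare this with the reference process in which the first node outputs 1 with probability $Q=\frac{1-c}2([U\ge1]+[U\ge K])$. We have $P_{F_T}=Q$ unless all variables of $T$ are true. There are two remaining cases.

1) All variables of $T$, but not all of $U$, are true. This has probability at most $2^{-K}$. The two output probabilities are $\frac{1+c}2$ and $\frac{1-c}2$, with Kullback–Leibler divergence $c\ln\frac{1+c}{1-c}\le3c^2$.

2) All variables of $T\cup U$ are true. This has probability $2^{1-2K}$. The two output probabilities are $1$ and $1-c$, with divergence $-\ln(1-c)\le3c/2$.

Since $c\ge2^{-K}$, the divergence of one sample from the reference is at most
$$3c^22^{-K}+3c\,4^{-K}\le6c^22^{-K}.$$

Now choose $T$ uniformly. The mutual information between $T$ and the samples is at most the average divergence from any fixed reference, and hence at most $6Nc^22^{-K}$. By Fano's inequality [16], success with probability $2/3$ requires mutual information at least
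$$\tfrac23\ln J-\ln2\ge\tfrac13\ln J\ge\tfrac K9\ln n.$$
Comparing the two bounds proves the theorem. ∎
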